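# Markov Types and Minimax Redundancy for Markov Sources of Unbounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst case minimax redundancy of Markov sources of order $r$ over $m$ symbols is known precisely when $r$ is fixed and the length $n$ grows. When the number $m^r$ of contexts is comparable with $n$, the redundancy is a positive fraction of the length, and to our knowledge even its leading term has not been determined. For every fixed $m\ge2$ we prove that there is a concave function $\Phi_m$ such that the redundancy equals $m^r\Phi_m(n/m^r)+o(m^r)$ as $r\to\infty$, uniformly in $n$. We also prove that it is asymptotic to $m^r\Phi_m(n/m^r)$ as $n\to\infty$, uniformly over all orders. The function $\Phi_m$ is given by a variational formula on butterfly networks. We have no closed form for it, but it can be computed to any accuracy. It determines the growth in $r$ of the constant in the fixed-order formula of Jacquet and Szpankowski. When $n/m^r$ tends to a finite positive limit, we show that every code that treats the contexts separately exceeds the minimax redundancy by a positive amount per symbol. In the same regime we obtain the exponential growth rate of the number of Markov types.

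**Index terms:** Minimax redundancy, Markov sources of growing order, Markov types, de Bruijn graphs, butterfly networks, Eulerian paths.

## 1 Introduction

A compressor that models its input by a Markov chain gains from longer contexts until it runs out of data from which to learn them. For a string of length $n$ this limit is reached at orders near $\log_m n$, where an average context is seen only a bounded number of times. The precise theory of redundancy, however, keeps the order fixed. This paper removes that restriction for the worst case redundancy.

Fix an alphabet $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$. Let $\mathcal M_r$ be the class of Markov sources of order $r$ over $\mathcal A$, with an arbitrary law for the first $r$ symbols. We measure information in nats. The *worst case minimax redundancy* is

$$R_n^*(\mathcal M_r)=\min_{C_n}\ \sup_{P\in\mathcal M_r}\ \max_{x\in\mathcal A^n}\big[\,|C_n(x)|\ln2+\ln P(x)\big],$$

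where $C_n$ ranges over uniquely decodable binary codes. By Shtarkov's theorem [20],

$$0\le R_n^*(\mathcal M_r)-\ln D_n\le\ln 2,\qquad D_n=D_n(\mathcal M_r)=\sum_{x\in\mathcal A^n}\sup_{P\in\mathcal M_r}P(x). \tag{1}$$

Throughout, $K=m^r$ is the number of contexts and $d=(m-1)K$ is the number of parameters. For fixed $r$, Jacquet and Szpankowski [13] evaluated $D_n$ as a sum over Markov types and obtained

$$\ln D_n=\frac d2\ln\frac n{2\pi}+\ln A_m^r+o(1),\qquad n\to\infty. \tag{2}$$

We take (2) as the definition of the constant $A_m^r$.

Our main result (Theorem 3) is that a single function $\Phi_m$ describes all orders and lengths:

$$\sup_{n\ge1}\big|R_n^*(\mathcal M_r)-K\,\Phi_m(n/K)\big|=o(K),\qquad r\to\infty.$$

For small $\lambda$ we have $\Phi_m(\lambda)\sim\lambda\ln m$, so the redundancy is almost the whole string. For large $\lambda$ we have $\Phi_m(\lambda)=\frac{m-1}2\ln\frac{\lambda}{2\pi}+\gamma_m+o(1)$ with a constant $\gamma_m$. Since the estimate is uniform in $n$, it also gives

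$$\ln A_m^r=m^r\Big(-\frac{m-1}2\,r\ln m+\gamma_m+o(1)\Big).$$

One might expect a Markov source to cost as much as $K$ unrelated memoryless sources that share the $n$ symbols. It costs strictly less, at every ratio $\lambda=n/K$ (Theorem 4), because the counts in neighboring contexts are tied by conservation of flow. Codes that treat each context separately cannot use this constraint, and they lose $\Theta(n)$ nats when $n$ is proportional to $K$.

The proof follows [13] in summing over types, but the sum now has dimension proportional to $n$ and cannot be replaced by an integral. We first show that, for bounded $n/K$, the determinant in Whittle's formula is $e^{-o(K)}$ for *every* type (Theorem 1). The summand then becomes a product of local weights on the de Bruijn graph. We pack this graph almost completely with butterfly networks and show that independently chosen flows in the butterflies can be joined into the type of one string at negligible cost (Theorem 2). A rescaling of the lattice of types gives the uniformity in $n$.

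The study of minimax redundancy began with Davisson [6]. For Markov sources of fixed order, the average case was treated by Trofimov [24], Davisson [7] and Atteson [1], and the worst case by Rissanen [18] and in [13]. For memoryless sources with a number of parameters proportional to $n$, precise results are due to Orlitsky and Santhanam [17] and to Szpankowski and Weinberger [22]. For Markov sources with many parameters, Tatwawadi, Jiao and Weissman [23] and Han, Jana and Wu [11] found the order of magnitude of the average redundancy for large alphabets and fixed order. Wu, Hosseini and Santhanam [27] studied unbounded memory under continuity conditions. The Krichevsky–Trofimov code [14], applied in each context, gives the upper bound $\frac d2\ln(1+n/K)+O(K)$ (cf. [26]). When $n/K$ is bounded, its error term is as large as its main term.

The number of Markov types of fixed order was studied in [12]. In DNA storage these types are called profile vectors. Their rate is zero when $r\sim a\log_mn$ with $a<1$ [4], and it is full when $a>1$ [8]. Theorem 2 covers the transition window $r=\log_mn+O(1)$.

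Several of our tools are borrowed. Decompositions of de Bruijn graphs into identical blocks appear in [5], and the local limit of these graphs was identified in [10]. Our packing is an instance of the Rokhlin tower construction. We also use Mykkeltveit's decycling sets [16], and the comparison of a nonreversible chain with its symmetrization (cf. [9]).

Our results are for a fixed alphabet and for the worst case. We give no rate for the $o(K)$ terms, and we leave open the corresponding law for the average redundancy. Section 2 states the results and Section 3 proves them.

## 2 Main Results

We write $|\cdot|$ for the length of a word and for the $\ell_1$ norm of a vector, and $\mathbb N=\{0,1,\dots\}$. Constants may depend on $m$ and on the weight under consideration.

### 2.1 Minimax Redundancy for Memoryless Sources

Put $b_i=i^ie^{-i}/i!$, with $b_0=1$. Then $1/e\le b_{i+1}/b_i<1$, the sequence $\hat b_i=ib_i$ increases, and Stirling's formula gives

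$$b_i=(2\pi(1+i))^{-1/2}e^{O(1/(1+i))}. \tag{3}$$

The contribution of a memoryless type $\mathbf j\in\mathbb N^m$ to the Shtarkov sum is

$$w_*(\mathbf j)=\binom{|\mathbf j|}{\mathbf j}\prod_a\Big(\frac{j_a}{|\mathbf j|}\Big)^{j_a}=\frac{\prod_ab_{j_a}}{b_{|\mathbf j|}}\le1 .$$

It is known [21] that

$$\psi(k):=\ln\sum_{|\mathbf j|=k}w_*(\mathbf j)=\frac{m-1}2\ln\frac k{2\pi}+c_m+o(1),\qquad c_m=\ln\frac{\pi^{m/2}}{\Gamma(m/2)}. \tag{4}$$

Let $\Psi$ be the least concave majorant of $\psi$ on $[0,\infty)$. It has the same expansion (4). Indeed, for each $\varepsilon>0$ the concave function $\frac{m-1}2\ln\frac{k+k_1}{2\pi}+c_m+\varepsilon$ dominates $\psi$ when $k_1$ is large. Note also that $\Psi(\lambda)=\lambda\ln m$ for $\lambda\le1$.

A *Shtarkov split* of $k$ is a random vector $\mathbf j$ with $|\mathbf j|=k$ and law $w_*(\mathbf j)e^{-\psi(k)}$. Summing over the other coordinates, and using (3) and (4) for $m$ and $m-1$ symbols, we get

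$$\Pr(j_a=i)=\Theta\big((k(1+i))^{-1/2}\big),\qquad k\ge 1,\ 0\le i\le k/2. \tag{5}$$

### 2.2 Markov Types

The de Bruijn graph $\mathcal G_r$ has vertex set $\mathcal A^r$. Each word of length $r+1$ is an edge from its prefix to its suffix. An *array* $\mathbf k$ assigns a nonnegative integer to each edge. Its *row* at a vertex $v$ is $\mathbf k_v=(k_{va})_{a\in\mathcal A}$, and $k_v=|\mathbf k_v|$. An array is a *circulation* if inflow equals outflow at every vertex. We write $\mathcal F$ for the set of circulations.

A string of length $n+r$ is a walk with $n$ steps in $\mathcal G_r$. Its *type* is the array of its edge counts. Let $\mathcal T_n$ be the set of these types, let $M_{\mathbf k}$ be the number of strings of type $\mathbf k$, and put $B_{\mathbf k}=\prod_v\binom{k_v}{\mathbf k_v}$.

**Theorem 1.** *There is a constant $C=C(m)$ such that the following holds for $r\ge2$ and $n\ge1$.*

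(i) *If $\mathbf k\in\mathcal T_n$ has smallest positive entry $\kappa$, then*

$$\exp\Big(-C\,\frac Kr\ln\Big(r+\frac{rn}{\kappa K}\Big)\Big)\le\frac{M_{\mathbf k}}{B_{\mathbf k}}\le K .$$

(ii) *For every $\mathbf k\in\mathcal F$ with $|\mathbf k|=n$ there is $\mathbf k'\in\mathcal T_n$ with $|\mathbf k-\mathbf k'|\le CK(\ln r)/r$.*

The classical lower bound on $M_{\mathbf k}/B_{\mathbf k}$ is the product of $1/k_v$ over the occupied contexts (cf. [2]). It can be as small as $e^{-\Theta(K)}$ when $n$ is proportional to $K$, which is too weak for our purpose.

We next evaluate sums over types. Call a symmetric function $w:\mathbb N^m\to(0,\infty)$ *admissible* if $\ln w$ is Lipschitz and $w_*/C\le w\le C$ for some $C$. Both $w_*$ and $w\equiv1$ are admissible. For any array we put $W(\mathbf k)=\prod_vw(\mathbf k_v)$, the product being over its rows. We write $W_*$ when $w=w_*$.

The *butterfly* $\mathcal B_L$ has as vertices the pairs of words $(u,v)$ with $|u|+|v|=L$. Its edges are $(au,v)\to(u,va')$ for $a,a'\in\mathcal A$. The *level* of $(u,v)$ is $|v|$, and each of the levels $0,\dots,L$ has $m^L$ vertices. An array on $\mathcal B_L$ has $Lm^L$ rows, one for each vertex below the top level.

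A *flow* is an array on $\mathcal B_L$ that is conserved on levels $1,\dots,L-1$. The *load* $f_v$ of a vertex is the amount passing through it. The loads on levels $0$ and $L$ are the *inputs* and *outputs*. A random flow $\mathbf f$ has *density* $\mathbf E|\mathbf f|/(Lm^L)$.

For a random array with finite mean let

$$G(\mathbf f)=H(\mathbf f)+\mathbf E\ln W(\mathbf f),$$

where $H$ is Shannon entropy. For $\lambda\ge0$ define

$$\phi_L(\lambda)=\frac1{Lm^L}\sup\big\{G(\mathbf f):\ \mathbf f\text{ a random flow on }\mathcal B_L\text{ of density }\lambda\big\},\qquad \phi^w(\lambda)=\inf_{L\ge1}\phi_L(\lambda). \tag{6}$$

**Theorem 2.** *Let $w$ be admissible. If $r\to\infty$ and $n/K\to\lambda\in(0,\infty)$, then*

$$\frac1K\ln\sum_{\mathbf k\in\mathcal T_n}W(\mathbf k)\longrightarrow\phi^w(\lambda).$$

*The same limit holds for the sum over all $\mathbf k\in\mathcal F$ with $|\mathbf k|\le n$. In particular, with $w\equiv1$, the number of Markov types is $|\mathcal T_n|=\exp\big(K\phi^{1}(\lambda)+o(K)\big)$.*

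The remark at the end of Section 3.3 shows that the limits for $w\equiv1$ and $w=w_*$ can be computed to any accuracy.

### 2.3 Minimax Redundancy for Markov Sources

Define $\Phi_m=\phi^{w_*}$.

**Theorem 3.** *Fix $m\ge2$.*

(i) *As $r\to\infty$, uniformly in $n\ge1$,*

$$R_n^*(\mathcal M_r)=m^r\,\Phi_m(n/m^r)+o(m^r).$$

(ii) *As $n\to\infty$, uniformly in $r\ge0$,*

$$R_n^*(\mathcal M_r)=(1+o(1))\,m^r\,\Phi_m(n/m^r).$$

(iii) *The function $\Phi_m$ is increasing and concave, and $\lambda(1-\lambda)\ln m\le\Phi_m(\lambda)\le\lambda\ln m$. There is a constant $\gamma_m$ such that*

$$\Phi_m(\lambda)=\frac{m-1}2\ln\frac\lambda{2\pi}+\gamma_m+o(1),\qquad\lambda\to\infty,$$

$$\ln A_m^r=m^r\Big(-\frac{m-1}2\,r\ln m+\gamma_m+o(1)\Big),\qquad r\to\infty.$$

In particular, (2) remains correct to within $o(1)$ per context whenever $n/m^r\to\infty$, however slowly.

For a string $x$, let $y_v$ be the word formed by the symbols that follow the context $v$ in $x$. Call a code *separable* if its length in nats is at least $-\sum_v\ln q_v(y_v)$, where each $q_v\ge0$ sums to at most one over the words of each fixed length. The functions $q_v$ may depend on $n$ and $r$. This includes every code that runs a separate sequential estimator in each context.

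For $0<z<1$, let $J$ have law proportional to $b_iz^i$ on $\mathbb N$. Given $\lambda>0$, choose $z$ so that $\mathbf EJ=\lambda/m$, and let $N_\lambda$ be the sum of $m$ independent copies of $J$.

**Theorem 4.** *Fix $m\ge2$ and $\lambda\in(0,\infty)$.*

(i) *We have $\mathbf E\psi(N_\lambda)\le\Phi_m(\lambda)<\Psi(\lambda)$, and $c_m-\frac12<\gamma_m<c_m$.*

(ii) *If $r\to\infty$ and $n/K\to\lambda$, every separable code has worst case redundancy at least $K\Psi(\lambda)-o(K)$. It therefore exceeds $R_n^*(\mathcal M_r)$ by at least a positive constant times $n$.*

## 3 Analysis and Proofs

Unless another limit is indicated, $o(\cdot)$ refers to $r\to\infty$.

### 3.1 Three Useful Lemmas

We use two standard facts. The first is the *Gibbs inequality*

$$H(X)+\mathbf E\ln V(X)\le\ln\sum_xV(x),$$

with equality when the law of $X$ is proportional to $V$. The second is *rounding*: a real circulation $\mathbf y$, with entries of any sign, is a convex combination of integer circulations with entries in $\{\lfloor y_e\rfloor,\lceil y_e\rceil\}$. This follows from total unimodularity [19, Ch. 19].

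For a random array we also define

$$G^\circ(\mathbf f)=\sum_v\big[H(\mathbf f_v\mid f_v)+\mathbf E\ln w_*(\mathbf f_v)\big].$$

**Lemma 1.** *Let $\mathbf f,\mathbf f'$ be jointly distributed arrays with $s$ rows and finite means, with $\mathbf E|\mathbf f-\mathbf f'|\le\delta s$. Then $|G(\mathbf f)-G(\mathbf f')|\le s\,\eta(\delta)$, where $\eta(\delta)=C\delta\ln(2+1/\delta)$. The same holds for $G^\circ$.*

**Proof.** An integer random variable with mean absolute value $a$ has entropy $O(a\ln(2+1/a))$, and this bound is concave and increasing in $a$. Hence $\sum_vH(\mathbf f_v-\mathbf f'_v)=O(s\delta\ln(2+1/\delta))$. This sum bounds $|H(\mathbf f)-H(\mathbf f')|$. It also bounds the changes in $\sum_vH(\mathbf f_v)$ and in $\sum_vH(f_v)$. The weight terms change by $O(\delta s)$, by the Lipschitz condition. ∎

The part of $\mathcal B_L$ between levels $t$ and $t+\ell$ is a disjoint union of $m^{L-\ell}$ copies of $\mathcal B_\ell$. A copy is specified by the first $t$ letters of $v$ and the last $L-t-\ell$ letters of $u$. We use this repeatedly.

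**Lemma 2.** *Let $w$ be admissible.*

(a) *The functions $\phi_L$ and $\phi^w$ are concave, and $\phi_L\to\phi^w$ pointwise.*

(b) *$\phi^w$ is at most the least concave majorant of $\psi^w(k)=\ln\sum_{|\mathbf j|=k}w(\mathbf j)$.*

(c) *$\Phi_m(\lambda)\ge\mathbf E\psi(N_\lambda)$, and $\liminf_{\lambda\to\infty}\big(\Phi_m(\lambda)-\frac{m-1}2\ln\frac\lambda{2\pi}\big)>c_m-\frac12$.*

(d) *$\phi^w$ increases to infinity. Every supporting slope $\mu$ of $\phi_L$ at a point $\lambda>0$ is positive, and*

$$\sum_{\mathbf f\text{ flow on }\mathcal B_L}W(\mathbf f)e^{-\mu|\mathbf f|}=\exp\big(Lm^L(\phi_L(\lambda)-\mu\lambda)\big). \tag{7}$$

**Proof.** (a) Entropy is concave in the law, so $\phi_L$ is concave. Cut $\mathcal B_{L+L'}$ at level $L$. All levels of a flow carry the same total load. Subadditivity of entropy and concavity therefore give $(L+L')\phi_{L+L'}\le L\phi_L+L'\phi_{L'}$. Fekete's lemma now applies.

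(b) Reveal the inputs, and then the rows, level by level. The load of each vertex is known before its row is revealed. By the chain rule and the Gibbs inequality,

$$G(\mathbf f)\le H(\text{inputs})+\sum_v\mathbf E\psi^w(f_v). \tag{8}$$

The first term is at most $m^L\ln(e(1+\lambda))$. Apply Jensen's inequality to the majorant, divide by $Lm^L$, and let $L\to\infty$.

(c) Take independent inputs distributed as $N_\lambda$, and perform independent Shtarkov splits at all vertices. Given their sum, $m$ independent copies of $J$ form a Shtarkov split. By induction, the edges leaving each level carry independent copies of $J$, and the loads on the next level are independent copies of $N_\lambda$. Equality holds in (8), which proves the first claim.

As $\lambda\to\infty$, (3) shows that $(1-z)J$ tends in law to a Gamma$(\frac12)$ variable, and that its mean tends to $\frac12$. It also gives $\Pr((1-z)(1+J)\le\delta)=O(\sqrt\delta)$. So the logarithms below are uniformly integrable, and

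$$\mathbf E\ln\frac{1+N_\lambda}{\lambda}\to\frac{\Gamma'(m/2)}{\Gamma(m/2)}-\ln\frac m2>-\frac1m-\frac1{3m^2}>-\frac1{m-1}.$$

Together with (4), this proves the second claim.

(d) We have $\phi_L\ge\phi^w\ge\Phi_m-\ln C$. These concave functions thus tend to infinity, and their slopes are positive. By the Gibbs inequality and its equality case, the logarithm of the sum in (7) is $Lm^L\sup_x(\phi_L(x)-\mu x)$. The supremum is attained at $x=\lambda$. ∎

A word $c$ of length $r-T$, called a *core*, defines a map $(u,v)\mapsto ucv$ from $\mathcal B_T$ to $\mathcal G_r$ that takes edges to edges. A *packing* is a set of cores such that the images of all vertices below the top level, over all these cores, are distinct. The packed butterflies are then edge-disjoint. The $m$ edges leaving a vertex of $\mathcal G_r$ lie either all in one packed butterfly or all outside the packing. The same is true of the $m$ edges entering it.

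**Lemma 3.** *Uniformly for $1\le T\le r^{1/3}$, there is a packing by copies of $\mathcal B_T$ that covers $K-o(K)$ rows.*

**Proof.** Let $h=\lfloor\frac12\log_mr\rfloor$. Let $\chi(c)$ be the number of letters after the last occurrence of $0^h$ in $c$, with $\chi(c)=\infty$ if there is none. Take the cores with $\chi(c)\in\{T,2T,\dots\}$.

Suppose that $ucv=u'c'v'$ for two such cores, with $t=|v|-|v'|\in(0,T)$. The last occurrence of $0^h$ in $c'$ then lies in $c$, and it is also the last one there. So $\chi(c)=\chi(c')-t$, which is impossible. Hence the cores form a packing.

For a uniformly random $c$, the probability $\Pr(\chi=t)$ is nonincreasing in $t$ and at most $m^{-h}$. The fraction of rows covered is therefore

$$T\sum_{i\ge1}\Pr(\chi=iT)\ge\Pr(T\le\chi<\infty)\ge1-Tm^{-h}-(1-m^{-h})^{\lfloor(r-T)/h\rfloor}=1-o(1).\qquad∎$$

### 3.2 Markov Types and Eulerian Paths

We now prove Theorem 1. By Mykkeltveit's theorem [16] (see [3] for general $m$), some set $S_0$ of vertices meets every directed cycle of $\mathcal G_r$ and has as many elements as there are necklaces of length $r$. Thus

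$$|S_0|=\frac1r\sum_{i=1}^rm^{\gcd(i,r)}\le\frac Kr+\sqrt K\le\frac{3K}r .$$

#### 3.2.1 Proof of Theorem 1(i)

Let $\mathbf k$ be the type of a walk from $\alpha$ to $\omega$, and let $U$ be the set of vertices it visits. View $\mathbf k$ as a matrix indexed by vertices, and let $\mathbf k^*$ be obtained by dividing each nonzero row by its sum. Square brackets denote principal submatrices. Whittle's formula [25] and the matrix-tree theorem state that the number of walks from $\alpha$ to $\omega$ of type $\mathbf k$ is $B_{\mathbf k}\Delta$, where

$$\Delta=\det(\mathbf I-\mathbf k^*)[U\setminus\{\omega\}]=\sum_\tau\prod_{v\in U\setminus\{\omega\}}\frac{k_{\tau(v)}}{k_v}\le1. \tag{9}$$

Here $\tau$ runs over the spanning trees on $U$ directed toward $\omega$, and $\tau(v)$ is the edge leaving $v$. The type determines $(\alpha,\omega)$ unless $\alpha=\omega$. This gives the upper bound.

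For the lower bound, take a spanning tree of the undirected support of $\mathbf k$ and traverse it depth-first from $\omega$. List the elements of $(S_0\cap U)\cup\{\omega\}$ in order of first visit as $v_1=\omega,v_2,\dots,v_s$. Let $\rho_i$ be the distance from $v_i$ to $v_{i-1}$ in the tree. Then $\sum_i\rho_i\le2K$.

Put $U_i=U\setminus\{v_1,\dots,v_i\}$ and $\Delta_i=\det(\mathbf I-\mathbf k^*)[U_i]$. Then $\Delta_1=\Delta$. Also $\Delta_s=1$, because $U_s$ contains no directed cycle.

Let $\mathbf L=\operatorname{diag}(k_v)-\mathbf k$. For any function $g$ on $U$ with $g(\omega)=0$, conservation of flow gives

$$g^{\mathsf T}\mathbf Lg=\frac12\sum_{e=(v,v')}k_e\,(g(v)-g(v'))^2+\frac12g(\alpha)^2 .$$

In particular, every $\mathbf L[U_i]$ is invertible. For $i\ge2$, let $g$ vanish outside $U_{i-1}$ and satisfy $\mathbf L[U_{i-1}]\,g=\mathbf 1_{v_i}$. Apply the Cauchy–Schwarz inequality along the path from $v_i$ to $v_{i-1}$:

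$$0<g(v_i)=g^{\mathsf T}\mathbf Lg,\qquad g^{\mathsf T}\mathbf Lg\ge\frac{\kappa\, g(v_i)^2}{2\rho_i}.$$

By Cramer's rule, $\Delta_i/\Delta_{i-1}=k_{v_i}g(v_i)\le2\rho_ik_{v_i}/\kappa$.

If at most $s_0$ positive numbers have sum at most $X$, their logarithms sum to at most $s_0\ln(1+X/s_0)$. With $s_0=3K/r$ we obtain

$$\ln\frac1\Delta\le\sum_{i=2}^s\Big(\ln(2\rho_i)+\ln\frac{k_{v_i}}\kappa\Big)\le\frac{3K}r\Big(\ln\Big(1+\frac{4r}3\Big)+\ln\Big(1+\frac{rn}{3\kappa K}\Big)\Big).\qquad∎$$

#### 3.2.2 Proof of Theorem 1(ii)

Each connected component of $\mathbf k$ meets $S_0$, so there are $c_0\le\min(K,3K/r)$ components. By Euler's theorem, each component counts the windows of length $r+1$ in some cyclic string. We merge these strings two at a time.

Suppose that $c\ge2$ strings remain, and let $h<r$ be the largest integer with $m^h<c$. Two of the strings, say $x$ and $y$, have periodic extensions that begin with the same word $s$ of length $h$. Since $xs$ and $ys$ both begin with $s$, so do the periodic extensions of $xy$ and $yx$.

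Replace $x$ and $y$ by the cyclic string $xy$. A window that starts in $x$ and ends within $xs$ is unchanged, and likewise for $y$. At most $2(r-h)$ windows change. The array therefore moves by at most $4(r-h)\le4\log_m(mK/c)$. Summing over $2\le c\le c_0$ gives $O(c_0\ln(emK/c_0))=O(K(\ln r)/r)$. ∎

### 3.3 Proof of Theorem 2

We write $\phi=\phi^w$.

#### 3.3.1 The upper bound

Fix $L$, let $\mu$ be a supporting slope of $\phi_L$ at $\lambda$, and pack $\mathcal G_r$ with copies of $\mathcal B_L$. Fix the endpoints of the walk, in at most $K^2$ ways. Its type restricts to a flow on all but at most two of the packed butterflies. Sum independently over these flows and over the remaining $o(K)$ rows. By (7),

$$\sum_{\mathbf k\in\mathcal T_n}W(\mathbf k)\le K^2e^{\mu n}\,e^{(K-o(K))(\phi_L(\lambda)-\mu\lambda)}\Big(\sum_{\mathbf j}w(\mathbf j)e^{-\mu|\mathbf j|}\Big)^{o(K)}=e^{K\phi_L(\lambda)+o(K)}. \tag{10}$$

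Since $\mu>0$, the same bound holds for circulations with $|\mathbf k|\le n$. Now take the infimum over $L$.

#### 3.3.2 The lower bound

Independent flows in adjacent butterflies do not match where they meet. The next lemma repairs the mismatch when the boundary loads are bounded.

**Lemma 4.** *Fix $\lambda,\varepsilon,\Lambda>0$ and let $n/K\to\lambda$. For each large $r$, let $\mathbf f$ be a random flow on $\mathcal B_L$ with $\frac12r^{1/4}\le L\le r^{1/4}$. Suppose that its inputs and outputs are at most $\Lambda$ and all have the same mean $\lambda'\in[\lambda+\varepsilon,\lambda+2\varepsilon]$. Then there are a random type $\mathbf k\in\mathcal T_n$ and an array $\mathbf k^0$ on $\mathcal G_r$ such that*

$$\mathbf E|\mathbf k-\mathbf k^0|\le(2\varepsilon+o(1))K,$$

*where $\mathbf k^0$ consists of independent copies of $\mathbf f$ on $K-o(K)$ rows and is zero on the other rows.*

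**Proof.** Let $\ell=\lceil8\log_mr\rceil$ and pack $\mathcal G_r$ with butterflies of height $L+2\ell$. In each of them, the part between levels $\ell$ and $\ell+L$ is a union of copies of $\mathcal B_L$. Fill these with independent copies of $\mathbf f$. This defines $\mathbf k^0$.

Extend $\mathbf k^0$ to a real array $\mathbf y$. In the top $\ell$ layers, divide each load equally among the outgoing edges. In the bottom $\ell$ layers, working backward, divide each load equally among the incoming edges. Give each edge outside the packing the value $\lambda'/m$. Since $\ell=o(L)$, we have $|\mathbf y-\mathbf k^0|=o(K)$.

Each top load of a packed butterfly is now the average of $m^\ell$ outputs that belong to distinct copies of $\mathbf f$. Each bottom load is likewise an average of $m^\ell$ independent inputs. By Hoeffding's inequality, all these loads are within $r^{-3}$ of $\lambda'$, except with probability at most $4K\exp(-2r^2/\Lambda^2)=o(1)$. In the exceptional case let $\mathbf k$ be any fixed element of $\mathcal T_n$. As $|\mathbf k^0|\le\Lambda K$, this contributes $o(K)$ to the expectation.

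Otherwise $|\mathbf y|=\lambda'K+o(K)$. Let $\partial(v)$ be the inflow minus the outflow of $\mathbf y$ at $v$. Then $|\partial(v)|\le2r^{-3}$ and $\sum_v\partial(v)=0$. Let $\Pi$ be the transition matrix of the uniform walk on $\mathcal G_r$. It is doubly stochastic and all entries of $\Pi^r$ are equal, so $\partial\,\Pi^r=0$. Put

$$g=\sum_{t=0}^{r-1}\partial\,\Pi^t,\qquad y'_{va}=y_{va}+\frac{g(v)}m+2r^{-2}.$$

The imbalance of $\mathbf y'$ is $\partial+g\Pi-g=0$, and $|g(v)|\le2r^{-2}$. Thus $\mathbf y'$ is a nonnegative real circulation with $|\mathbf y'-\mathbf k^0|=o(K)$.

The distance to the integer array $\mathbf k^0$ is an affine function on the box $\prod_e[\lfloor y'_e\rfloor,\lceil y'_e\rceil]$. Rounding therefore yields $\mathbf k^1\in\mathcal F$ with $|\mathbf k^1-\mathbf k^0|\le|\mathbf y'-\mathbf k^0|$. By Theorem 1(ii), $\mathbf k^1$ is within $o(K)$ of the type of a walk with $|\mathbf k^1|=\lambda'K+o(K)>n$ steps. Let $\mathbf k$ be the type of its first $n$ steps. ∎

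We next show that bounding the boundary loads costs almost nothing.

**Lemma 5.** *For all $\lambda,\varepsilon>0$ there is $\Lambda$ such that, for all large $r$, some random flow satisfies the hypotheses of Lemma 4 and $G(\mathbf f)\ge Lm^L(\phi(\lambda)-\varepsilon)$.*

**Proof.** Put $\lambda_1=\lambda+2\varepsilon$ and choose $\lambda_2>\lambda_1$ with $\phi(\lambda_2)\ge\phi(\lambda_1)+2$. Let $0<\delta<1/8$. The implied constants below do not depend on $\delta$ or $r$.

Choose $L_0$ with $\phi_{L_0}(\lambda_1)\le\phi(\lambda_1)+\delta^2$, and let $\mu$ be a supporting slope of $\phi_{L_0}$ at $\lambda_1$. Since $\phi_{L_0}\ge\phi$, we have $\mu\ge1/(\lambda_2-\lambda_1)$.

Call a vertex *heavy* if its load exceeds $\Lambda$, and let $\operatorname{hv}(\mathbf f)$ be the total load of the heavy vertices below the top level. By (7) and dominated convergence, we can fix $\Lambda$ so large that, for $L_1=L_0$,

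$$\sum_{\mathbf f\text{ flow on }\mathcal B_{L_1}}W(\mathbf f)\,e^{-\mu|\mathbf f|+\mu\operatorname{hv}(\mathbf f)/2}\le\exp\big(L_1m^{L_1}(\phi(\lambda_1)-\mu\lambda_1+2\delta^2)\big). \tag{11}$$

Cutting into copies of $\mathcal B_{L_0}$ extends (11) to every multiple $L_1$ of $L_0$. Take the largest multiple not exceeding $r^{1/4}$.

Choose a random flow $\mathbf f$ on $\mathcal B_{L_1}$ of density $\lambda_1$ with $G(\mathbf f)\ge L_1m^{L_1}(\phi(\lambda_1)-\delta^2)$. The Gibbs inequality applied to (11) gives

$$\mathbf E\operatorname{hv}(\mathbf f)\le6\delta^2L_1m^{L_1}/\mu .$$

Hence one of the lowest $\lceil\delta L_1\rceil$ levels has expected heavy load $O(\delta)m^{L_1}$. So does one of the highest $\lceil\delta L_1\rceil$ levels below the top. Let $L$ be the distance between these two levels. For large $r$ it lies in $[\frac12r^{1/4},r^{1/4}]$.

Set the flow to zero outside the slab between the two levels. Decompose the rest into unit paths, and delete the paths that start or end at a heavy vertex. The expected change is $O(\delta)L_1m^{L_1}$, and all inputs and outputs of the slab are now at most $\Lambda$. By Lemma 1, the value of $G$ per row of the slab is at least $\phi(\lambda_1)-O(\eta(\delta))$.

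Finally, restrict to a uniformly chosen copy of $\mathcal B_L$ in the slab, and translate the letters of $u$ and of $v$ by independent uniform vectors in $\mathbb Z_m^L$. These translations are automorphisms that preserve $W$, and they act transitively on the bottom and top levels. By subadditivity and concavity of entropy, $G$ per row does not decrease. All inputs and outputs now have the same mean, which lies in $[\lambda_1-O(\delta),\lambda_1]$. Since $\phi(\lambda_1)\ge\phi(\lambda)$, a small enough $\delta$ completes the proof. ∎

Apply Lemma 4 to the flow of Lemma 5. The Gibbs inequality and Lemma 1 give

$$\ln\sum_{\mathcal T_n}W\ge G(\mathbf k)\ge G(\mathbf k^0)-K\eta(3\varepsilon)\ge K\big(\phi(\lambda)-\varepsilon-\eta(3\varepsilon)-o(1)\big).$$

Letting $\varepsilon\to0$ proves the first assertion of Theorem 2.

A type in $\mathcal T_{n-r}$ becomes a circulation when we close its walk with $r$ further steps. This map is at most $K^2$-to-one and changes $\ln W$ by $O(r)$. The assertion for circulations follows. ∎

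**Remark (computing the limit).** The $\phi_L$ are upper bounds that converge to $\phi$, and by (7) they can be evaluated from convergent series. Lower bounds that converge to $\phi$ are obtained as follows.

Pack $\mathcal G_r$ with butterflies of height $\lfloor r^{1/3}\rfloor$. The *frame* of a circulation consists of its rows outside the packing and the inputs and outputs of the packed butterflies. Let $Z$ be the largest total weight of the circulations that share one frame and have $|\mathbf k|\le\lambda K$. There are $e^{o(K)}$ such frames, so $K^{-1}\ln Z\to\phi(\lambda)$.

The difference map $(x_i)\mapsto(x_{i+1}-x_i \bmod m)$ makes $\mathcal G_{r+1}$ an $m$-fold cover of $\mathcal G_r$ (cf. [15]). A butterfly lifts to $m$ butterflies, one for each preimage of its core. Lift the frame to $\mathcal G_{r+s}$ and fill the lifted butterflies independently. The resulting circulations have total weight $Z^{m^s}$. Letting $s\to\infty$ in Theorem 2 gives $K^{-1}\ln Z\le\phi(\lambda)$ for each fixed $r$.

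### 3.4 Proof of Theorem 3

Grouping strings by type gives

$$D_{n+r}=\sum_{\mathbf k\in\mathcal T_n}\frac{M_{\mathbf k}}{B_{\mathbf k}}\,W_*(\mathbf k). \tag{12}$$

Also $D_n\le D_{n+1}\le mD_n$, so $\ln D_{n+r}$ and $\ln D_n$ differ by at most $\ln K$.

#### 3.4.1 Bounded $n/K$

By (12) and Theorems 1(i) and 2, the functions $F_r(\lambda)=K^{-1}\ln D_{\lfloor\lambda K\rfloor}$ converge pointwise to $\Phi_m$.

For any string $x$, the quantity $-\ln\sup_PP(x)$ is at most $\ln m$ times the number of positions whose context occurs more than once. In a uniformly random string, the contexts at two distinct positions coincide with probability $1/K$, even if they overlap. Jensen's inequality gives

$$n(1-n/K)\ln m\le\ln D_n\le n\ln m. \tag{13}$$

This proves the two-sided bound in (iii), and hence the continuity of $\Phi_m$ at $0$. The functions $F_r$ are nondecreasing and their limit is continuous. The convergence is therefore uniform on bounded intervals.

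#### 3.4.2 Large $n/K$

Let $\sigma(\mathbf j)=\sum_e1/(1+j_e)$, the sum being over the entries of a row or of an array. For real $\beta$, the weight $w_*e^{\beta\sigma}$ is admissible. Denote its limit function by $\varphi_\beta$, so that $\varphi_0=\Phi_m$.

**Lemma 6.** *There are constants $\beta_0,C>0$ such that, for each fixed integer $\nu\ge8m$, uniformly in $\lambda=n/K\ge\nu^2$,*

$$\varphi_{-\beta_0}(\nu)-\frac C\nu-o(1)\le\frac{\ln D_n}K-\frac{m-1}2\ln\frac\lambda\nu\le\varphi_{\beta_0}(\nu)+\frac C\nu+o(1).$$

**Proof.** Let $\mathbb L$ be the lattice of integer circulations with entries of any sign. For any spanning tree of $\mathcal G_r$, the entries on the $d+1$ edges outside the tree identify $\mathbb L$ with $\mathbb Z^{d+1}$.

Let $t$ be a positive integer. Rounding $\mathbf k/t$ for $\mathbf k\in\mathbb L$ shows that $\mathbb L/t\mathbb L$ has a set $\Xi$ of representatives with all entries in $(-t,t)$. This set has $t^{d+1}$ elements. If $\xi$ is uniform on $\Xi$, its entries outside any spanning tree are independent and uniform modulo $t$.

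We write $\mathbf 2$ for the circulation with all entries $2$. Both values of $t$ used below satisfy $\ln t=\ln(\lambda/\nu)+O(1/\nu)$.

*Lower bound.* Take $t=\lfloor\lambda/(\nu+3m)\rfloor$. For $\mathbf j\in\mathcal F$ with $|\mathbf j|\le\nu K$ and $\xi\in\Xi$, put $\mathbf k=t(\mathbf j+\mathbf 2)+\xi$. These circulations are distinct and satisfy $t(j_e+1)<k_e<t(j_e+3)$. Each is therefore a type, with $\kappa\ge t$ and $|\mathbf k|\le t(\nu+3m)K\le n$.

Theorem 1(i) gives $M_{\mathbf k}/B_{\mathbf k}\ge e^{-o(K)}$, uniformly in $t$. Applying (3) to the $mK$ edges and the $K$ vertices gives $W_*(\mathbf k)\ge t^{-d/2}W_*(\mathbf j)e^{-\beta_0\sigma(\mathbf j)}$. Hence

$$nD_{n+r}\ge\sum_{n'=1}^nD_{n'+r}\ge t^{d/2+1}e^{-o(K)}\sum_{\mathbf j}W_*(\mathbf j)e^{-\beta_0\sigma(\mathbf j)}.$$

Since $n/t=O(\nu K)$, Theorem 2 yields the lower bound.

*Upper bound.* Take $t=\lceil\lambda/(\nu-3m-1)\rceil$ and use $tD_{n+r}\le\sum_{n\le n'<n+t}D_{n'+r}$. Fix endpoints $\alpha,\omega$, and let $\mathbf p$ be the array of a simple path from $\alpha$ to $\omega$. The type of a walk with these endpoints and fewer than $n+t$ steps can be written uniquely as

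$$\mathbf k=\mathbf p+\xi+t(\mathbf j-\mathbf 2),\qquad \xi\in\Xi,\ \mathbf j\in\mathbb L.$$

Then $t(j_e-3)<k_e\le t(j_e-1)$. It follows that every $j_e\ge1$ and that $|\mathbf j|\le\nu K$.

Every tree in (9) extends to a spanning tree of $\mathcal G_r$ directed toward $\omega$, and distinct trees have distinct extensions. So the walks of type $\mathbf k$ with these endpoints contribute at most

$$\Theta(\mathbf k)=\sum_\tau\frac1{b_{k_\omega}}\prod_{e\notin\tau}b_{k_e}\prod_{v\ne\omega}\frac{\hat b_{k_{\tau(v)}}}{\hat b_{k_v}},$$

where $\tau$ now runs over the spanning trees of $\mathcal G_r$ directed toward $\omega$, and $0/0=1$. By (9), $\Theta(\mathbf j)\le W_*(\mathbf j)$.

Fix $\mathbf j$ and $\tau$. We compare the factors of $\Theta(\mathbf k)$ with those of $\Theta(\mathbf j)$, using (3) and the monotonicity of $b_i$ and $\hat b_i$.

1. We have $1/b_{k_\omega}\le Ct^{1/2}/b_{j_\omega}$.
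2. For $v\ne\omega$, we have $\hat b_{k_{\tau(v)}}/\hat b_{k_v}\le e^{C/j_{\tau(v)}}\,\hat b_{j_{\tau(v)}}/\hat b_{j_v}$. If $j_v\ge6m$, this follows from $k_{\tau(v)}\le tj_{\tau(v)}$ and $k_v\ge t(j_v-3m)$. If $j_v<6m$, the left side is at most $1$, and the right side is at least $1$ for large $C$.
3. If $e\notin\tau$ and $j_e\ge4$, then $b_{k_e}\le t^{-1/2}b_{j_e}e^{C/j_e}$.
4. If $e\notin\tau$ and $j_e\le3$, then $b_{k_e}\le b_{k_e\bmod t}$. For uniform $\xi\in\Xi$ these upper bounds are independent. Each has mean $O(t^{-1/2})$, which is at most $t^{-1/2}b_{j_e}e^{C/j_e}$ for large $C$.

There are $d+1$ edges outside $\tau$. Summing over $\xi$ and $\tau$, we find that the types associated with $\mathbf j$ contribute at most $Ct^{d/2+1}W_*(\mathbf j)e^{\beta_0\sigma(\mathbf j)}$, provided $\beta_0$ is large enough. Therefore

$$D_{n+r}\le CK^2t^{d/2}\sum_{\mathbf j\in\mathcal F,\ |\mathbf j|\le\nu K}W_*(\mathbf j)e^{\beta_0\sigma(\mathbf j)},$$

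and Theorem 2 yields the upper bound. ∎

We claim that $\varphi_{\pm\beta_0}(\nu)-\varphi_0(\nu)\to0$ as $\nu\to\infty$. For a Shtarkov split of $k$, the variable $\sigma$ is bounded, and by (5) it tends to $0$ in probability as $k\to\infty$. So for each fixed $\beta$, the weight $w_*e^{\beta\sigma}$ satisfies (4) with the same constant $c_m$. Lemma 2(b) and (c) now give

$$\limsup_{\nu\to\infty}\big(\varphi_\beta(\nu)-\varphi_0(\nu)\big)\le\tfrac12\qquad\text{for every }\beta.$$

By (6) and Lemma 2(a), $\varphi_\beta(\nu)$ is convex and nondecreasing in $\beta$. For $\beta\ge\beta_0$ it follows that

$$0\le\varphi_0-\varphi_{-\beta_0}\le\varphi_{\beta_0}-\varphi_0\le\frac{\beta_0}\beta(\varphi_\beta-\varphi_0).$$

Letting $\nu\to\infty$ and then $\beta\to\infty$ proves the claim.

#### 3.4.3 Completion of the proof

We have shown that there are numbers $\varepsilon_\nu\to0$ such that, uniformly in $\lambda=n/K\ge\nu^2$,

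$$\Big|F_r(\lambda)-\frac{m-1}2\ln\frac\lambda\nu-\Phi_m(\nu)\Big|\le\varepsilon_\nu+o(1).$$

Letting $r\to\infty$ gives the same bound with $\Phi_m(\lambda)$ in place of $F_r(\lambda)$, for every real $\lambda\ge\nu^2$. By Cauchy's criterion, the limit $\gamma_m$ exists. Moreover $|F_r(\lambda)-\Phi_m(\lambda)|\le2\varepsilon_\nu+o(1)$ uniformly in $\lambda=n/K\ge\nu^2$. Together with Section 3.4.1 and (1), this proves (i).

Letting $n\to\infty$ in (i) and comparing with (2) gives the expansion of $\ln A_m^r$. With Lemma 2, this completes (iii).

For (ii), take any sequence of pairs $(n,r)$ with $n\to\infty$. After passing to a subsequence, one of three cases holds. If $r$ is constant, both sides are asymptotic to $\frac d2\ln n$, by (2), (4) and (iii). If $r\to\infty$ and $n/K$ is bounded away from $0$, then so is $\Phi_m(n/K)$, and (i) applies. If $n/K\to0$, both sides are asymptotic to $n\ln m$, by (13) and (iii). ∎

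### 3.5 Proof of Theorem 4

#### 3.5.1 Proof of Theorem 4(i)

The lower bounds are Lemma 2(c). For the upper bounds, let $\mu>0$ be a supporting slope of $\Psi$ at $\lambda$, and put

$$\zeta(k)=\Psi(\lambda)+\mu(k-\lambda)-\psi(k)\ge0 .$$

Choose $k_0$ so that $\zeta(k)\ge\mu k/2$ for $k>k_0$.

Prescribe inputs with total $N$ on $\mathcal B_\ell$, and generate a flow by independent Shtarkov splits. Let $Y=\sum_v\zeta(f_v)$, summed over the rows. The total weight of the flows with these inputs is

$$\exp\big(\ell m^\ell(\Psi(\lambda)-\mu\lambda)+\mu\ell N\big)\,\mathbf Ee^{-Y}.$$

Let $\theta(N)\ge0$ be the minimum of $-\ln\mathbf Ee^{-Y}$ over all inputs with total $N$. Cut a tall butterfly into copies of $\mathcal B_\ell$ and repeat the proof of (8), revealing one copy at a time. For any affine function $\theta_0\le\theta$ this gives

$$\Phi_m(\lambda)\le\Psi(\lambda)-\frac{\theta_0(\lambda m^\ell)}{\ell m^\ell}. \tag{14}$$

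Choose $\ell$ with $\lambda m^\ell>mk_0$. With positive probability, all the flow takes the letter $0$ in each of the first $\ell-1$ steps, and so arrives at just $m$ vertices. Hence $\theta(N)>0$ for $N>mk_0$. For $N>m^\ell k_0$, the largest input alone gives $\theta(N)\ge\mu N/(2m^\ell)$. We may therefore take $\theta_0(N)=\varepsilon(N-mk_0)$ for some $\varepsilon>0$. Then (14) gives $\Phi_m(\lambda)<\Psi(\lambda)$.

Now let $\lambda\to\infty$. By (4), $\Psi(x\lambda)-\Psi(\lambda)\to\frac{m-1}2\ln x$ for each $x>0$, and concavity gives $\lambda\mu\to\frac{m-1}2$. The convex function $\Psi(\lambda)+\mu(k-\lambda)-\Psi(k)$ is at most $\zeta(k)$ and vanishes at $k=\lambda$. At $k=x\lambda$ it tends to $\frac{m-1}2(x-1-\ln x)$. So $\zeta$ is at least a positive constant outside $(\lambda/2,2\lambda)$, for all large $\lambda$.

Take $\ell=2$. If all inputs lie in this interval, consider one vertex on level $1$. By (5), with probability bounded away from $0$ it receives at most a fraction $1/(4m)$ of the load of each predecessor, and its load is then at most $\lambda/2$. Thus, for any inputs, $Y$ exceeds a positive constant with probability bounded away from $0$. We may take $\theta_0$ to be a positive constant independent of $\lambda$, and (14) gives $\gamma_m<c_m$. ∎

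#### 3.5.2 Proof of Theorem 4(ii)

Let $\mathbf k$ be any random element of $\mathcal T_{n-r}$, and let $X$ be uniform among the strings of type $\mathbf k$. The expected length of a separable code is at least

$$\sum_vH(y_v\mid k_v)=\sum_vH(\mathbf k_v\mid k_v)+\sum_vH(y_v\mid\mathbf k_v).$$

The words $y_v$ and the initial context determine $X$. By Theorem 1(i), the last sum is therefore at least

$$H(X\mid\mathbf k)-\ln K\ge\mathbf E\ln B_{\mathbf k}-o(K).$$

Since $\sup_PP(X)=W_*(\mathbf k)/B_{\mathbf k}$, the worst case redundancy of the code is at least $G^\circ(\mathbf k)-o(K)$.

Fix $\varepsilon>0$. Since $\Psi(\lambda+\varepsilon)>\Psi(\lambda)$, there is a random variable $N$, taking at most two values in $\mathbb N$, with mean $\lambda+\varepsilon$ and $\mathbf E\psi(N)\ge\Psi(\lambda)$. Let $\mathbf j$ be a Shtarkov split of $N$. Give every edge $(au,v)\to(u,va')$ of $\mathcal B_L$ the value $j_{(a'-a)\bmod m}$. This is a flow in which every load equals $N$, and each of its rows contributes $\mathbf E\psi(N)$ to $G^\circ$.

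Apply Lemma 4 to this flow, with $L=\lfloor r^{1/4}\rfloor$ and with $n-r$ in place of $n$. By Lemma 1, the resulting type satisfies

$$G^\circ(\mathbf k)\ge K\big(\Psi(\lambda)-\eta(3\varepsilon)-o(1)\big).$$

Let $\varepsilon\to0$. The last assertion follows from part (i) and Theorem 3. ∎

**Remark.** Almost all of this loss can be recovered by coding the contexts in groups of bounded size. Fix $L$ and let $\mu$ be as in (10). Send the endpoints of the walk. Then send the flow in each packed butterfly, using the fixed distribution proportional to $W_*(\mathbf f)e^{-\mu|\mathbf f|}$, and send the remaining rows in the same way. Finally, send the index of the string among the at most $B_{\mathbf k}$ walks with these data. The computation in (10) shows that this code has worst case redundancy at most $K\phi_L(\lambda)+o(K)$, and $\phi_L(\lambda)\to\Phi_m(\lambda)$ as $L\to\infty$.
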